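# The Fan–Pall Embedding Problem for Normal Matrices Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $T$ of order $p$ embeds into a matrix $N$ of order $n$ if $Y^*NY=T$ for some $Y$ with orthonormal columns. Fan and Pall characterized embeddability by interlacing for Hermitian matrices, and for normal matrices with $p=n-1$. We determine the complexity of the normal problem when $p$ and $n-p$ are unrestricted. For diagonal $N$ and $T$ with Gaussian rational entries, deciding embeddability is complete for the existential theory of the reals. For every fixed $\alpha>0$ and matrices of norm at most one, it is also NP-hard to distinguish embeddable pairs from pairs for which every $Y$ leaves a residual larger than $n^{-\alpha}$. Both results hold for real and for complex $Y$. Hence, unless NP = coNP, no system of efficiently checkable inequalities characterizes normal embeddings.

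**Key words.** matrix embedding, normal matrix, interlacing, Stiefel manifold, Hermitian pencil, hyperbolic polynomial, existential theory of the reals

**AMS subject classifications.** 15A29, 15A42, 65F18, 68Q17

## 1. Introduction

The search for atomic orbitals with prescribed occupation numbers leads to the problem

$$\min_{Y^*Y=I_p}\|Y^*NY-T\|_F. \tag{1.1}$$

For real symmetric data, Borsdorf [2] solves (1.1) by building on the interlacing theorem of Fan and Pall [6] and on [5]. The solution is far from unique, and he proposes to select one by a second objective. A natural second requirement is that $Y$ reproduce prescribed values of another observable that commutes with the first. Combining the two observables into $N=N_1+\mathrm iN_2$ gives (1.1) again, now for normal matrices.

Fan and Pall considered this case too. For $p=n-1$ they showed that $T$ embeds into $N$ exactly when the eigenvalues that are not shared are collinear and alternate. For general $p$, necessary conditions were given by Carlson and Marques de Sá [4] and by Queiró and Duarte [20]. Li and Sze [13] settled the case of scalar $T$, and Holbrook, Mudalige and Pereira [9] studied $p=2$ in detail. Since Horn's problem on sums of Hermitian matrices is governed by efficiently checkable inequalities [11], one might hope for a similar answer here.

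We show that this hope fails, under the usual complexity assumptions. The exact problem is as hard as deciding whether an arbitrary system of integer polynomial equations has a real solution (Theorem 3.7). The approximate problem is NP-hard at accuracy $n^{-\alpha}$ for every fixed $\alpha>0$ (Theorem 4.4). We know of no earlier hardness result for either problem.

Several ideas in the proofs come from elsewhere. The link between commuting pairs and pencils underlies [14], and the independent smoothing of nodes goes back to Brusotti [3]. Encoding equations by incidences is familiar from [18], and scaling them down until only quadratic terms matter is taken from [17]. Section 4 was suggested by the hardness of covering points by lines [16] and by the Motzkin–Taussky theorem [19].

Section 2 shows how fixed eigenvalues can simulate adjustable ones. Sections 3 and 4 use this to treat the exact and the approximate problem, and section 5 draws consequences.

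Throughout, $\|\cdot\|$ is the spectral norm, and an *isometry* is a matrix with orthonormal columns. We put $\delta(N,T):=\min\|Y^*NY-T\|$, the minimum being taken over complex isometries. Numbers $\theta_1,\dots,\theta_k$ *interlace* the list $h_0,\dots,h_k$ if $h_0\le\theta_1\le h_1\le\dots\le\theta_k\le h_k$. This is necessary for $\operatorname{diag}(\theta)$ to embed into $\operatorname{diag}(h)$, and sufficient for an embedding by a real isometry [6]. The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial systems. It contains NP.

## 2. Embeddings with Adjustable Eigenvalues

### 2.1. Construction of the Matrices

Suppose we are given positive integers $r,k,m,K$, rational abscissae

$$0=x_0'<x_1<x_1'<\dots<x_m<x_m',$$

and rational lists $2\le h_{i0}\le\dots\le h_{ik}\le K$ for $i=1,\dots,m$. Put $k_0=r$, $k_i=k$ for $i\geq1$, and

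$$X_1=\bigoplus_{i=0}^m x_i'I_{k_i},\qquad D_1=\bigoplus_{i=1}^m x_iI_k .$$

A pair of Hermitian matrices $(X_2,D_2)$ is *admissible* if $X_2$ commutes with $X_1$, $D_2$ commutes with $D_1$, and the spectrum of the $i$th block of $D_2$ interlaces the $i$th list for every $i$.

We place points in the plane as follows.

| abscissa | heights of row points | heights of column points |
|---|---|---|
| $x_i'$ | $1$ and $K$, each $k_i$ times | $K+1$, $k_i$ times |
| $x_i$ | $1$ | $h_{i0},\dots,h_{ik}$ |

Let the diagonal matrices $\Lambda_1,\Lambda_2$ hold the abscissae and heights of the row points, and $\Delta_1,\Delta_2$ those of the column points. With $q=r+mk+m$ define

$$N=(I+\mathrm i\Lambda_1)\Lambda_2^{-1}\oplus 0_q,\qquad T=(I+\mathrm i\Delta_1)\Delta_2^{-1}. \tag{2.1}$$

### 2.2. Properties of the Construction

**Lemma 2.1.** *Let $(X_2,D_2)$ be real and admissible, with the spectrum of $X_2$ in $[1,K]$. If a real isometry $Z$ satisfies $Z^TX_jZ=D_j$ for $j=1,2$, then $T$ embeds into $N$ by a real isometry.*

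*Proof.* We compose three real embeddings. First, for each eigenvalue $\theta$ of the $i$th block of $X_2$, compress $(1+\mathrm ix_i')\operatorname{diag}(1,1/K,0)$ to $(1+\mathrm ix_i')\operatorname{diag}(1/\theta,1/(K+1))$. This uses $r+mk$ zeros. It produces the entries of $T$ at the abscissae $x_i'$, together with a matrix orthogonally similar to $(I+\mathrm iX_1)X_2^{-1}$.

Next, the isometry $X_2^{1/2}ZD_2^{-1/2}$ compresses the latter matrix to $(I+\mathrm iD_1)D_2^{-1}$.

Finally, let $\theta_1,\dots,\theta_k$ be the eigenvalues of the $i$th block of $D_2$. Compress $(1+\mathrm ix_i)\operatorname{diag}(1,1/\theta_1,\dots,1/\theta_k,0)$ to $(1+\mathrm ix_i)\operatorname{diag}(1/h_{i0},\dots,1/h_{ik})$. This uses the remaining $m$ zeros. □

For the converse let $M=n+K+x_m'$, where $n$ is the order of $N$. We write $O_*(t)$ for a quantity whose norm is at most $t$ times a fixed polynomial in $M$. Let $\eta\in(0,1]$ be a lower bound for the gaps between the $2m+1$ abscissae.

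**Lemma 2.2.** *There is an absolute constant $c$ with the following property. If $\delta(N,T)\le\eta\sigma^2$ and $0\le\sigma\le M^{-c}$, then there are an admissible pair with $\|X_2\|\le2K^2$ and an isometry $Z$ such that*

$$Z^*X_jZ=D_j+O_*(\sigma),\qquad j=1,2. \tag{2.2}$$

*Proof.* Let $Y$ attain $\delta(N,T)$, let $Y'$ be $Y$ without its last $q$ rows, and put $V=\Lambda_2^{-1/2}Y'\Delta_2^{1/2}$. Taking Hermitian and skew-Hermitian parts gives

$$V^*V=I+O_*(\eta\sigma^2),\qquad V^*\Lambda_1V=\Delta_1+O_*(\eta\sigma^2).$$

Moreover, $S:=\Delta_2-V^*\Lambda_2V=\Delta_2^{1/2}(I-Y'^*Y')\Delta_2^{1/2}$ has rank at most $q$.

For an abscissa $t$ let $E_t$ and $F_t$ be the eigenspaces of $\Lambda_1$ and $\Delta_1$. Define $E_{<t}$, $E_{>t}$ and $F_{>t}$ as the corresponding sums. If $t=x_i'$, let $F'$ be any one-dimensional subspace of $F_t$. If $t=x_i$, let $F'=F_t$. In both cases the table gives $\dim(F'\oplus F_{>t})=\dim E_{>t}+1$. Hence some unit vector $z=z'+z''\in F'\oplus F_{>t}$ has $Vz\perp E_{>t}$. If $z_-$ is the component of $Vz$ in $E_{<t}$, then

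$$-\eta\|z_-\|^2\ \ge\ (Vz)^*(\Lambda_1-tI)Vz\ \ge\ \eta\|z''\|^2-O_*(\eta\sigma^2).$$

So $z_-$ and $z''$ are $O_*(\sigma)$. We obtain subspaces $G_t\subset F_t$ whose unit vectors are mapped by $V$ to within $O_*(\sigma)$ of $E_t$. Here $G_t=F_t$ for $t=x_i'$, and $\dim G_t=1$ for $t=x_i$. Their sum $G$ has dimension $q$.

Choose an orthonormal basis that begins with bases of the $G_t$. Project the corresponding columns of $V$ onto the $E_t$, and apply the Gram–Schmidt process to all columns. This gives an isometry $\widetilde V=V+O_*(\sigma)$ with $\widetilde VG_t\subset E_t$.

Identify $G$ with $\widetilde VG$, so that $\widetilde V=I_G\oplus Z$. On the two orthogonal complements of $G$, the matrices $\Lambda_1$ and $\Delta_1$ restrict to $X_1$ and $D_1$. This proves (2.2) for $j=1$.

With respect to the same splittings write

$$\Delta_2=\begin{pmatrix}A_1&A_2\\A_2^*&A_3\end{pmatrix},\qquad \Lambda_2=\begin{pmatrix}B_1&B_2\\B_2^*&B_3\end{pmatrix},\qquad C=A_1-B_1 .$$

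All these blocks respect the decomposition by abscissae, and the table shows that $C\succeq I$. The range of $A_2$ lies in $\bigoplus G_{x_i}$ and that of $B_2$ in $\bigoplus G_{x_i'}$, so $A_2^*C^{-1}B_2=0$. Therefore the Schur complement of $C$ in $\Delta_2-\widetilde V^*\Lambda_2\widetilde V=S+O_*(\sigma)$ is $D_2-Z^*X_2Z$, where

$$D_2:=A_3-A_2^*C^{-1}A_2,\qquad X_2:=B_3+B_2^*C^{-1}B_2 .$$

The corresponding Schur complement in $S$ vanishes because $\operatorname{rank}S\le\dim G$. This proves (2.2) for $j=2$, and clearly $\|X_2\|\le2K^2$.

Finally, $B_1=1$ on $G_{x_i}$. Hence the $i$th block of $(D_2-I)^{-1}$ is the compression of $(\Delta_2-I)^{-1}$ to a hyperplane of $F_{x_i}$. Cauchy's interlacing theorem gives admissibility. □

## 3. Problem 1: Exact Embedding

Given diagonal $N$ and $T$ with Gaussian rational entries, we ask whether $T$ embeds into $N$.

### 3.1. Reformulation in Terms of Hyperbolic Polynomials

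Call a real polynomial $P(x,y)$ of total degree $r$ *hyperbolic* if its coefficient of $y^r$ is nonzero and $P(x,\cdot)$ has only real roots for every real $x$.

**Theorem 3.1** ([8], [12]). *Every hyperbolic polynomial of degree $r$ is a constant multiple of $\det(yI-A-xB)$ with real symmetric $A,B$ of order $r$.*

**Lemma 3.2.** *Let rationals $x_1<\dots<x_m$, $m\ge2$, be given, together with a nondecreasing list of $r+1$ rationals for each $x_i$. One can compute $N,T$ in polynomial time such that the following are equivalent.*

1. *$T$ embeds into $N$ by a real isometry.*
2. *$T$ embeds into $N$ by a complex isometry.*
3. *For some hyperbolic $P$ of degree $r$, the roots of each $P(x_i,\cdot)$ interlace the $i$th list.*

*Proof.* Translate so that $x_1>0$, and choose the $x_i'$ as in section 2. Consider any Hermitian pencil $A+xB$ whose spectra interlace the lists. The first two lists bound its norm on $[0,x_m']$ by a computable number. After a vertical translation we can therefore choose $K$ such that the lists, and the spectra of all such pencils on this interval, lie in $[2,K]$. Use (2.1) with $k=r$.

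If (3) holds, take $A,B$ from Theorem 3.1. Let the real isometry $Z_0$ embed $\operatorname{diag}(x_i)$ into $\operatorname{diag}(x_j')$. Lemma 2.1 with $Z=Z_0\otimes I_r$, $X_2=\bigoplus(A+x_j'B)$ and $D_2=\bigoplus(A+x_iB)$ gives (1), which implies (2).

If (2) holds, apply Lemma 2.2 with $\sigma=0$. We shall use that the linear system

$$\sum_{j=0}^m a_j=0,\qquad \sum_{j=0}^m\frac{a_j}{x_j'-x_i}=0\quad(i=1,\dots,m) \tag{3.1}$$

has only the zero solution. Indeed, the numerator of $\sum a_j/(x_j'-z)$ has degree below $m$ and has $m$ roots.

Complete $Z$ to a unitary matrix $[Z\ U]$. Split $U$ into square blocks $U_0,\dots,U_m$. The $i$th block column of $Z$ equals $(X_1-x_iI)^{-1}UC_i$ for an invertible $C_i$. Hence

$$\sum_j U_j^*U_j=I,\qquad \sum_j \frac{U_j^*U_j}{x_j'-x_i}=0 .$$

By uniqueness $U_j^*U_j=\omega_jI$, where the $\omega_j>0$ are the residues of $\prod(z-x_i)/\prod(z-x_j')$. After unitary changes of basis in the eigenspaces, we may assume that $U_j=\sqrt{\omega_j}I$ and then that each $C_i$ is scalar. So $Z$ has scalar blocks.

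Write $X_2=\bigoplus H_j$. The off-diagonal blocks of $Z^*X_2Z$ vanish, which means that $B:=\sum_j\omega_jH_j/(x_j'-x_i)$ does not depend on $i$. Put $A:=\sum_j\omega_j(H_j-x_j'B)$. Then $a_j=\omega_j(H_j-A-x_j'B)$ solves (3.1), so $H_j=A+x_j'B$. Thus $D_2=\bigoplus(A+x_iB)$, and (3) holds with $P=\det(yI-A-xB)$. □

### 3.2. A System That Tolerates Cubic Errors

An instance of ETR-INV asks for numbers $z_i\in[1/2,2]$ that satisfy equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$. This problem is ∃ℝ-complete [1].

By [10], the minimum of $\sum(z_iz_j-1)^2$, summed over the product equations and taken over the polytope defined by the linear conditions, is either zero or at least $2^{-2^{L_0}}$. Here $L_0$ is polynomial in the size of the instance.

For a triple $(w,s,s')$ of numbers put

$$\mu=|w|+|s|+|s'|,\qquad e=\mu|w|+\mu^3 .$$

**Lemma 3.3.** *From an ETR-INV instance one can compute in polynomial time a list of triples $(w,s,s')$ of rational linear forms in variables $\xi=(\xi_0,\xi_1,\dots)$ with the following properties. Here $c>0$ is an absolute constant, $C\ge1$ is arbitrary, and $0<\varepsilon\le c/C^2$.*

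1. *If the instance is solvable, some $\xi$ with $\xi_0=\varepsilon^2$, $\xi_1=\varepsilon^3$ and $\|\xi\|_\infty\le\varepsilon^2$ satisfies $w-ss'\le-Ce$ for all triples.*
2. *If some $\xi$ with $\xi_0=\varepsilon^2$, $\xi_1=\varepsilon^3$ and $\|\xi\|_\infty\le c/C$ satisfies $w-ss'\le Ce$ for all triples, the instance is solvable.*

*Proof.* Encode a linear inequality $w\le0$ by $(w,0,0)$. In the ranges considered, both perturbed inequalities are then equivalent to $w\le0$. Encode $|a-ss'|\le b$ by the triples $(a-b,s,s')$ and $(-a-b,-s,s')$.

Use the variables $\xi_0,\dots,\xi_{J+2}$, a variable $u$, and a variable $\zeta_i$ standing for $\xi_Jz_i$. Impose the linear conditions of the instance, multiplied by $\xi_J$, and impose

$$|\xi_{j+1}-\xi_j\xi_{j-1}|\le\tfrac14\xi_{j+1}\qquad(1\le j\le J+1), \tag{3.2}$$

$$|u-\xi_J^2|\le\xi_{J+2},\qquad |u-\zeta_i\zeta_j|\le\xi_{J+2}\ \text{ for each equation } z_iz_j=1. \tag{3.3}$$

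Let $F_0=2$, $F_1=3$ and $F_{j+1}=F_j+F_{j-1}$. Note that $F_j\le\frac53F_{j-1}$.

For (1) take $\xi_j=\varepsilon^{F_j}$, $u=\xi_J^2$ and $\zeta_i=\xi_Jz_i$. All left-hand sides vanish. In (3.2) we have $e=O(\xi_{j-1}^3)=O(\varepsilon\xi_{j+1})$, and in (3.3) we have $e=O(\xi_J^3)=O(\varepsilon\xi_{J+2})$. So the slack exceeds $Ce$.

For (2) we show inductively that $\frac12\le\xi_{j+1}/(\xi_j\xi_{j-1})\le2$. The earlier cases give $(\varepsilon/2)^{F_i}\le\xi_i\le(2\varepsilon)^{F_i}$ for $i\le j$. They also give $\xi_j\le\xi_{j-1}$ and $\xi_{j-1}^2\le\sqrt\varepsilon\,\xi_j$. Therefore in (3.2)

$$Ce=C\cdot O\bigl(\|\xi\|_\infty|\xi_{j+1}|+\xi_{j-1}^3\bigr)\le\tfrac1{100}\bigl(|\xi_{j+1}|+\xi_j\xi_{j-1}\bigr),$$

which completes the induction.

The same estimate in the first constraint of (3.3) gives $|u|\le2\xi_J^2$. Then $Ce=O(C\xi_J^3)\le\xi_{J+2}$ throughout (3.3). So $z_i=\zeta_i/\xi_J$ satisfies the linear conditions exactly, and

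$$|z_iz_j-1|\le4\xi_{J+2}/\xi_J^2\le16\,\xi_{J-1}\le16\cdot2^{-F_{J-1}}$$

for every product equation. For a suitable polynomially bounded $J$, the bound from [10] shows that the instance is solvable. □

### 3.3. Construction of a Line Arrangement

Each inequality $w\le ss'$ will express that a curve stays hyperbolic near one of its nodes. Auxiliary lines will enforce the linear relations between different nodes.

We draw non-vertical lines one at a time, each through one designated point. Call a point *special* if it is designated or is an intersection of drawn lines. A new line must not be parallel to an earlier one, and must contain no earlier special point other than its designated point. Distinct special points must always have distinct abscissae. Each choice excludes only polynomially many values, so slopes and freely chosen coordinates can be taken of polynomial magnitude.

*Step 1.* For each triple $(w,s,s')$ designate a new point, its *centre*, and draw five lines through it. Two are *main lines* $\ell=0$ and $\ell'=0$, always normalized as $y-a-bx$. The other three are *hubs*. With a new variable $s''$ define

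$$g=\frac{s\ell+s'\ell'+w}{\ell\ell'}\ \text{ on the first two hubs},\qquad g=\frac{s''\ell+w}{\ell\ell'}\ \text{ on the third}.$$

Designate three further points, called *ports*, on each of these hubs. For each port introduce a variable and equate it to the value of $g$ there.

These are homogeneous linear equations. We rewrite them as *midpoint equations* $v_1+v_3=2v_2$, using a variable $v_0$ that stands for zero. Indeed, $a+b=c$ is expressed by $a+b=2v$ and $c+v_0=2v$, and integer multiples are obtained by repeated doubling and addition. This introduces polynomially many variables, each a linear form in the original ones.

*Step 2.* Draw a hub for every variable. Draw another hub for every midpoint equation. On the latter designate a *pole* and three ports for $v_1,v_2,v_3$, placed at $1/t=1,2,3$, where $t$ is the abscissa measured from the pole.

*Step 3.* Through each port draw a *wire*. Its intersection with the hub of the port's variable is the second port of the wire. Draw two more wires from new ports on the hub of $v_0$ to the hubs of $\xi_0$ and $\xi_1$. Hubs and wires are called *auxiliary lines*.

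*Step 4.* Call a point *marked* if it is a pole, or an intersection of auxiliary lines that is neither a port nor a centre. Draw one main line through each marked point.

Let $\ell_1,\dots,\ell_r$ be the main lines and $P_0=\prod\ell_i$. Their intersections are called *nodes*. No three main lines are concurrent, and each contains exactly one marked point or centre. On an auxiliary line, $P_0$ has $r$ real roots. They are simple, apart from a double root at a centre, and none is a port.

Let $L$ be the bit size of all these data. We write $O_\#(t)$ for a quantity bounded by $2^{\operatorname{poly}(L)}t$, coefficientwise in the case of polynomials. By Cramer's rule, all nonzero distances between special abscissae, the inverses of all linear maps used below, and the reciprocals of these distances are $O_\#(1)$. We take $\varepsilon=2^{-L^a}$ for a sufficiently large absolute integer $a$.

**Lemma 3.4.** *Let a polynomial of degree at most $r$ and size $O_\#(t)$ be given on each auxiliary line. Suppose that they agree at all intersections, and that at each centre their first derivatives are those of one affine function. Then they are the restrictions of a polynomial in $x,y$ of degree at most $r$ and size $O_\#(t)$.*

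*Proof.* Suppose a polynomial matches the data on the first $j$ lines. On the next line the discrepancy is divisible by the product of the equations of those $j$ lines. Adding this product times the quotient, written as a polynomial in $x$, matches the next line as well. Cramer's rule gives a solution of the stated size. □

**Lemma 3.5.** *Let $P=P_0+O_\#(\sqrt\varepsilon)$ be real and of degree at most $r$. At the node of $\ell_i$ and $\ell_j$ let $u_{ij}$ be the value of $\prod_{l\ne i,j}\ell_l$, and put $F=P/u_{ij}$. Then $F$ has a unique critical point near the node, with critical value*

$$\kappa_{ij}=F-\tfrac12\nabla F^T(\nabla^2F)^{-1}\nabla F+O_\#(\|\nabla F\|^3), \tag{3.4}$$

*where the right-hand side is evaluated at the node. The polynomial $P$ is hyperbolic if and only if all $\kappa_{ij}\le0$.*

*Proof.* Fix a small $\theta=2^{-\operatorname{poly}(L)}$ before choosing $\varepsilon$. Within distance $O_\#(\theta)$ of the node, the Hessian of $F$ is within $O_\#(\theta)$ of that of $\ell_i\ell_j$. In particular $F_{yy}>0$ and $\det\nabla^2F<0$ there. The inverse function theorem and Taylor's formula give (3.4).

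For real $x$, the roots of $P(x,\cdot)$ can be matched with those of $P_0(x,\cdot)$ to within $O_\#(\varepsilon^{1/(2r)})(1+|x|)$. Non-real roots come in conjugate pairs. So they can occur only when $x$ is within $\theta$ of the abscissa of a node, and only for the two roots near that node.

These two roots are real exactly when the local minimum $\phi(x)=\min_yF(x,y)$ is nonpositive. Since $\phi''=\det\nabla^2F/F_{yy}<0$, the maximum of $\phi$ is $\kappa_{ij}$. □

### 3.4. Choice of the Interpolation Points

We first smooth all nodes other than the centres. Let a prime on a sum restrict it to pairs of main lines that do not meet in a centre. Let $a_i(x)$ be the first-order Taylor polynomial of $\sum_j'1/\ell_j$ along $\ell_i$, taken at the marked point or centre of $\ell_i$. Define

$$Q=P_0\Bigl(\sum_i\frac{a_i}{\ell_i}-{\sum_{i<j}}'\frac1{\ell_i\ell_j}\Bigr),\qquad \widetilde P=P_0+\varepsilon Q .$$

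The polynomial $Q$ has degree at most $r$ and vanishes at the marked points. It equals $-u_{ij}$ at each node that is not a centre. At a centre it vanishes to third order along both main lines. So the Taylor expansion of $\widetilde P$ at a centre begins with $u'\ell_i\ell_j$, where $u'=u_{ij}(1+O_\#(\varepsilon))$.

On each auxiliary line $\lambda$, the roots of $\widetilde P$ are real and within $O_\#(\varepsilon)$ of those of $P_0$. Keep the roots at marked points and centres, and round the others to rationals with error at most $\varepsilon^2$. This gives a rational polynomial $p_\lambda$, which we normalize as follows.

- On a hub through a centre, keep the second derivative at the centre.
- On any other hub, keep the leading coefficient.
- On a wire, adjust the scale and one unmarked root so that $p_\lambda$ agrees with the hub polynomials at both ports. For the two extra wires of Step 3, make the value at the second port $1+\varepsilon^2$ and $1+\varepsilon^3$ times the hub value, respectively.

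The last adjustment is rational and of size $O_\#(\varepsilon^2)$, because the ratio of the two port values is a nonconstant Möbius function of the chosen root. Thus in all cases

$$p_\lambda=\widetilde P|_\lambda+O_\#(\varepsilon^2). \tag{3.5}$$

The roots of the $p_\lambda$, other than the poles and centres, are called *pins*.

**Lemma 3.6.** *Let $P$ be as in Lemma 3.5. Suppose that $P=(1+g)p_\lambda$ on the three hubs through a centre, for some values of $w,s,s',s''$. Then the critical value at this centre is a positive multiple of $w-ss'+O_\#(e)$.*

*Moreover, for any $w,s,s'$ there is exactly one $s''$ for which the three polynomials $(1+g)p_\lambda$ are compatible at the centre in the sense of Lemma 3.4, and $s''=O_\#(\mu)$.*

*Proof.* On the first two hubs,

$$(1+g)p_\lambda/u'=(\ell\ell'+s\ell+s'\ell'+w)\,\psi_\lambda ,$$

where $\psi_\lambda=O_\#(1)$ is a polynomial equal to $1$ at the centre. On the third hub the same holds with $s''\ell$ in place of $s\ell+s'\ell'$.

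The common value at the centre is $w$. In the coordinates $(\ell,\ell')$, the first two hubs determine the gradient $(s,s')+O_\#(|w|)$. Compatibility on the third hub then determines $s''=O_\#(\mu)$.

Second derivatives in three directions determine a Hessian. So the Hessian of $P/u'$ is that of $\ell\ell'$ up to $O_\#(\mu)$. Now apply (3.4). □

We can now settle Problem 1.

**Theorem 3.7.** *Deciding whether $T$ embeds into $N$, for diagonal matrices with Gaussian rational entries and of unrestricted orders, is ∃ℝ-complete. This holds both for real and for complex isometries.*

*Proof.* Membership in ∃ℝ is clear. For hardness, start from an ETR-INV instance and carry out the construction above.

Regard each pin as a vertical segment of length zero. On each main line choose $r+1$ further points with new abscissae, independently of $\varepsilon$, and take vertical segments of half-length $\sqrt\varepsilon$, rounded up to a power of two, around them.

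At the abscissa of each segment, the roots of $P_0$ are separated by at least $2^{-\operatorname{poly}(L)}$, and the segment is near exactly one of them. Form a list from the midpoints between consecutive roots and two numbers at distance one beyond the extreme roots. Then replace the two entries adjacent to the distinguished root by the endpoints of the segment. We show that condition (3) of Lemma 3.2 holds for these lists exactly when the instance is solvable. In Lemma 3.3 we take $C=O_\#(1)$ to be the constant from Lemma 3.6.

Suppose the instance is solvable. Take $\xi$ from Lemma 3.3(1) and each $s''$ from Lemma 3.6, and extend them to a solution of the midpoint equations with $v_0=0$. All values are $O_\#(\varepsilon^2)$. On each auxiliary line prescribe the polynomial $f_\lambda p_\lambda$, where $f_\lambda$ is

- $1+v$ on the hub of the variable $v$;
- the affine function of $1/t$ with port values $1+v_1,1+v_2,1+v_3$ on a midpoint hub;
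- $1+g$ on a hub through a centre;
- on a wire, the constant equal to the hub's value of $f$ at the first port.

These polynomials agree at the ports, vanish at the marked intersections, and are compatible at the centres. By (3.5) and Lemma 3.4 they extend to some $P=\widetilde P+O_\#(\varepsilon^2)$, which vanishes at every pin.

The critical values at the centres are nonpositive by Lemmas 3.3 and 3.6. At the other nodes they equal $-\varepsilon+O_\#(\varepsilon^2)$ by (3.4). So $P$ is hyperbolic. At the chosen abscissae its roots are within $O_\#(\varepsilon)$ of those of $P_0$ and include the pins, so they interlace the lists.

Conversely, let $P$ satisfy (3) and have coefficient $1$ at $y^r$. Its roots at the chosen abscissae are bounded by the lists, so $P=O_\#(\sqrt\varepsilon)$ at the $r+1$ points on each main line. These values determine $P-P_0$, and hence $P=P_0+O_\#(\sqrt\varepsilon)$.

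Since $P$ vanishes at the pins, the function $f_\lambda:=P|_\lambda/p_\lambda$ is constant on wires and on hubs of variables. It is affine in $1/t$ on midpoint hubs. On a hub through a centre it is a polynomial of degree at most two in $1/t$, with $t$ measured from the centre.

Rescale $P$ so that $f_\lambda=1$ on the hub of $v_0$, and define each variable $v$ by $f_\lambda=1+v$ on its hub. All variables are $O_\#(\sqrt\varepsilon)$. The wires carry these values to the ports. Hence the midpoint equations hold, $\xi_0=\varepsilon^2$ and $\xi_1=\varepsilon^3$.

On a hub through a centre, $f_\lambda$ and $1+g$ now agree at three ports, so they coincide. Lemmas 3.5 and 3.6 give $w-ss'\le Ce$ for every triple. By Lemma 3.3(2) the instance is solvable. □

## 4. Problem 2: Approximate Embedding

The instances of section 3 may miss embeddability by an extremely small margin. We now show that the problem remains hard at modest accuracy. In this section $O_*$ hides fixed polynomials in $r$, and $\varepsilon=r^{-a}$ for a sufficiently large absolute integer $a$.

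**Lemma 4.1** ([15]). *Let a Hermitian matrix $H$ have diagonal blocks $H_1,H_2$ and off-diagonal block $E$. If the spectra of $H_1$ and $H_2$ are at distance $\gamma>0$, the ordered eigenvalues of $H$ and $H_1\oplus H_2$ differ by at most $\|E\|^2/\gamma$.*

### 4.1. Pencils That Meet Prescribed Segments

Positive one-in-three satisfiability asks for $b\in\{0,1\}^\nu$ with $b_i+b_j+b_l=1$ for each of a list of clauses $\{i<j<l\}$. It is NP-complete [7, LO4], and we may assume that every variable occurs. Number the clauses $u=\nu+1,\dots,r$ and put

$$L_i(x)=ix-i^2\quad(1\le i\le r),\qquad\text{so that}\quad L_i(x)-L_j(x)=(i-j)(x-i-j).$$

For the clause $u=\{i<j<l\}$ define

$$g_{ui}(b)=\frac b{l-j},\qquad g_{uj}(b)=\frac{1-b}{l-i},\qquad g_{ul}(b)=\frac b{j-i}.$$

For real $b_i,b_j,b_l$, there is an affine function $d_u$ with

$$d_u(u+v)=g_{uv}(b_v)\qquad(v=i,j,l) \tag{4.1}$$

if and only if $b_i+b_j+b_l=1$. We use three families of vertical segments.

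- **(S1)** For each $i$ and each $x\in\{-1,0,1\}\cup\{s+5r\varepsilon: s=3,\dots,2r-1\}$, the segment of half-length $2r\varepsilon$ around $(x,L_i(x))$.
- **(S2)** For each variable $v$, the point $(0,L_v(0))$ and the segment $\{1\}\times[L_v(1),L_v(1)+\varepsilon]$.
- **(S3)** For each clause $u$ and each of its variables $v$, with $s=u+v$, the two points given by $y=L_v(x)+\varepsilon\beta=L_u(x)+\varepsilon\beta'$, where $(\beta,\beta')$ is $(0,g_{uv}(1))$ or $(s,g_{uv}(0))$. Their abscissae are within $2r\varepsilon$ of $s$.

A pencil $H(x)=A+xB$ *meets a segment within* $\tau$ if, at the abscissa of the segment, it has an eigenvalue within $\tau$ of the segment. Put $\tau=2r\varepsilon^2$.

**Lemma 4.2.** *If the formula is satisfiable, a real diagonal pencil $\operatorname{diag}(L_i+O_*(\varepsilon))$ meets all segments within $\tau$. If any Hermitian pencil of order $r$ meets all segments within $3\tau$, the formula is satisfiable.*

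*Proof.* Given a solution $b$, let $d_v(x)=b_vx$ for the variables, and take $d_u$ from (4.1) for the clauses. These functions have slope at most one in modulus and are bounded by $2r$ on $[-1,2r]$. So $\operatorname{diag}(L_i+\varepsilon d_i)$ meets (S1) and (S2). In (S3), line $v$ passes within $\tau$ of one point and line $u$ within $\tau$ of the other.

For the converse, note that at each abscissa of (S1) the $r$ enlarged segments are disjoint. The eigenvalues there are therefore $L_i(x)+O_*(\varepsilon)$, $i=1,\dots,r$.

Diagonalize $A$ with decreasing entries. We have $L_1>\dots>L_r$ on $[-1,1]$, so Ky Fan's inequality gives

$$\sum_{i\le j}(A_{ii}\pm B_{ii})\le\sum_{i\le j}L_i(\pm1)+O_*(\varepsilon)\qquad\text{for all } j.$$

Hence $B_{ii}=i+O_*(\varepsilon)$, and $H_{ii}=L_i+\varepsilon d_i$ with affine $d_i=O_*(1)$. Comparing the eigenvalues and the diagonal of $H(1)$ in $\operatorname{trace}H(1)^2$ gives $\sum_{i\ne j}|B_{ij}|^2=O_*(\varepsilon)$.

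Apply Lemma 4.1 to the block $\{i,j\}$ at $x=i+j+5r\varepsilon$. Its two eigenvalues are within $O_*(\varepsilon)$ of each other, which improves the bound to $B_{ij}=O_*(\varepsilon)$. From now on Lemma 4.1 therefore has error $O_*(\varepsilon^2)$.

Put $b_v=d_v(1)$. By (S2), $b_v$ is within $O_*(\varepsilon)$ of $[0,1]$, and $d_v(0)=O_*(\varepsilon)$. For $u,v,s$ as in (S3), write $d_u(s)=g_{uv}(b')$, and let $\gamma$ be the slope of $g_{uv}$, so that $|\gamma|\ge1/r$. The determinant of the block $\{u,v\}$ of $(H(x)-yI)/\varepsilon$ is $O_*(\varepsilon)$ at both points. With $t=|sB_{uv}/\varepsilon|^2\ge0$ this reads

$$s\gamma\,b_v(b'-1)=t+O_*(\varepsilon),\qquad s\gamma\,(b_v-1)b'=t+O_*(\varepsilon).$$

Thus $b'=b_v+O_*(\varepsilon)$. If $\gamma>0$, it also follows that $b_v(b_v-1)\ge-O_*(\varepsilon)$.

In each clause, $b_i$ and $b_l$ are therefore within $O_*(\varepsilon)$ of $\{0,1\}$. Since $d_u$ is affine, (4.1) gives $b_i+b_j+b_l=1+O_*(\varepsilon)$. So $b_j$ is close to $\{0,1\}$ as well, and rounding $b$ satisfies the formula. □

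### 4.2. Recovering a Pencil from an Approximate Embedding

Translate the segments by $(2,4r^2)$ and number them $1,\dots,m$ by nondecreasing abscissa. The first $r$ have abscissa $1$ and are more than two apart.

Move the $i$th segment to the right by $i\varepsilon^3$, call its new abscissa $x_i$, and extend it by $2\tau$ at both ends. Its endpoints form the $i$th list. Define $N,T$ by (2.1) with

$$k=1,\qquad K=8r^2,\qquad\eta=\varepsilon^4,\qquad x_i'=x_i/(1-\eta)\quad(i\ge1).$$

**Lemma 4.3.** *If the formula is satisfiable, $T$ embeds into $N$ by a real isometry. If $\delta(N,T)\le\varepsilon^{20}$, the formula is satisfiable.*

*Proof.* In the first case, each modified segment is met exactly by one of the $r$ translated lines from Lemma 4.2. Assign it to such a line. Along each line, the assigned $x_i$ interlace the list formed by $0$ and the assigned $x_i'$. Let $Z$ be the direct sum of the corresponding real isometries, and let $X_2,D_2$ hold the heights of the lines at these abscissae. Heights are affine along each line, so Lemma 2.1 applies.

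In the second case apply Lemma 2.2 with $\sigma=\eta^2$. Then $D_2=\operatorname{diag}(h_i)$, with $h_i$ in the $i$th modified segment. Let $A$ be the leading block of $X_2$, of order $r$. Split $Z$ into its first $r$ rows $Z_0$ and the square remainder $Z_1$.

We first estimate the columns of $Z_0$. By (2.2), $\Omega=D_1^{1/2}Z_1D_1^{-1/2}$ satisfies $\Omega^*\Omega=(1-\eta)I+O_*(\eta^2)$. Also

$$\Omega^*D_1^{-1}\Omega=D_1^{-1}-E,\qquad E:=D_1^{-1/2}Z_0^*Z_0D_1^{-1/2}\succeq0 .$$

The eigenvalues of $D_1^{-1}-E$ are thus $(1-\eta)/x_i+O_*(\eta^2)$. Taking traces gives $E=O_*(\eta)$. The $x_i$ are $\varepsilon^3$ apart, so Lemma 4.1 gives $E_{ii}=\eta/x_i+O_*(\eta\varepsilon)$. Hence the columns $w_i$ of $\eta^{-1/2}Z_0$ have norm $1+O_*(\varepsilon)$.

Next consider $R_j=X_jZ-ZD_j$ for $j=1,2$. Their first $r$ rows are $-Z_0D_1$ and $AZ_0-Z_0D_2$. Since $Z^*R_j=O_*(\eta^2)$ and $Z_1$ is nearly unitary, their other rows are $O_*(\eta)$. By commutativity,

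$$R_1^*R_2=Z^*X_1X_2Z-D_1D_2+O_*(\eta^2)$$

is Hermitian up to $O_*(\eta^2)$. With $v_i=(h_iI-A)w_i/x_i$, its $(j,i)$ entry is $\eta x_ix_jw_j^*v_i+O_*(\eta^2)$. Therefore

$$w_j^*v_i=v_j^*w_i+O_*(\eta)\qquad\text{for all }i,j. \tag{4.2}$$

For distinct $i,j\le r$, both abscissae are $1+O_*(\varepsilon^3)$ and $|h_i-h_j|\ge1$. So (4.2) gives $w_j^*w_i=O_*(\varepsilon^3)$, and $W=[w_1\cdots w_r]$ is nearly unitary.

Put $B_0=[v_1\cdots v_r]W^{-1}$. By (4.2), $B_0=B_0^*+O_*(\eta)$ and $v_i=B_0^*w_i+O_*(\eta)$ for all $i$. The Hermitian part $B=O_*(1)$ of $B_0$ thus satisfies

$$(A+x_iB-h_iI)w_i=O_*(\eta).$$

So $A+xB$ meets the translated segments within $2\tau+O_*(\varepsilon^3)\le3\tau$, and Lemma 4.2 applies. □

This leads to the main result of the section.

**Theorem 4.4.** *Fix $\alpha>0$. For diagonal $N,T$ of norm at most one, with $N$ of order $n$, it is NP-hard to distinguish between the following cases.*

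1. *$T$ embeds into $N$ by a real isometry.*
2. *$\|Y^*NY-T\|>n^{-\alpha}$ for every complex isometry $Y$.*

*This holds even for Gaussian rational entries whose numerators and denominators are polynomially bounded in $n$.*

*Proof.* The matrices of Lemma 4.3 have polynomially bounded orders, numerators and denominators. After division by $4r+8$ their norms are at most $1/2$, and the gap is still inverse polynomial in $r$.

Replace them by $N\oplus I_s$ and $T\oplus I_s$. This preserves case (1). Suppose an isometry with blocks $Y_{ij}$ has residual $\rho\le1/8$ for the enlarged pair. The lower right block of the residual gives $\|Y_{12}\|^2\le2\rho$. Since $Y_{22}$ is square and $Y_{22}^*Y_{21}=-Y_{12}^*Y_{11}$, we get $\|Y_{21}\|^2\le4\rho$.

The polar factor of $Y_{11}$ then shows that $\delta(N,T)=O(\rho)$, with an absolute constant. For an unsatisfiable formula, a polynomially large $s$ therefore gives case (2). □

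The threshold cannot be replaced by a constant $\gamma>0$ unless NP has circuits of polynomial size. Rounding the eigenvalues to a sufficiently fine grid leaves only $n^{O(1/\gamma^2)}$ instances up to permutation, and their answers could be tabulated.

## 5. Selecting an Optimal Solution

We return to the real symmetric setting of [2].

**Corollary 5.1.** *Let $N_1,N_2,T_1,T_2$ be positive definite rational diagonal matrices such that $\mathcal C=\{Y\in\mathbb R^{n\times p}: Y^TY=I,\ Y^TN_1Y=T_1\}$ is nonempty. Deciding whether*

$$\min_{Y\in\mathcal C}\|Y^TN_2Y-T_2\|_F=0$$

*is ∃ℝ-complete. In particular, unless P = ∃ℝ, this minimum cannot be approximated within any multiplicative factor in polynomial time.*

*Proof.* Take real and imaginary parts in Theorem 3.7, and add a large multiple of the identity to all four matrices. Emptiness of $\mathcal C$ is decided by the Hermitian interlacing inequalities [6]. If $\mathcal C$ is empty, output a fixed negative instance. □

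**Corollary 5.2.** *Suppose embeddability of diagonal Gaussian rational matrices were equivalent to a family of conditions, each having a description of polynomial length that can be recognized and evaluated in polynomial time. Then NP = coNP.*

*Proof.* A violated condition would certify non-embeddability, placing an NP-hard problem in coNP. □

The family in Corollary 5.2 may be exponentially large, as Horn's is, and its members need not be linear.

## 6. Conclusion

For one symmetric matrix the optimal embedding has a closed form. For two commuting symmetric matrices, and hence for normal matrices, exact embedding is ∃ℝ-complete, and embedding to accuracy $n^{-\alpha}$ is NP-hard. Our instances have repeated eigenvalues, and both $p$ and $n-p$ grow. The results make no claim for fixed $p$, for fixed codimension, or for unitary $N$.
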